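# A SHORT PROOF OF McLENNAN'S THEOREM ON INCOMPLETE LEARNING

Claude

*Autonomous unpublished manuscript*

A seller who discounts future profits does not know which of two linear demand curves he faces. McLennan (1984) assumed that optimal prices stay in an interval where both purchase probabilities are strictly between 0 and 1, and gave explicit conditions under which the seller's belief can neither leave nor cross a critical value. This note proves that theorem under the same hypotheses. A single chain of inequalities replaces the original induction over nested intervals.

## 1. Introduction

A decision maker who learns from the results of his actions must weigh current profit against information. The value function that governs this trade-off can rarely be computed, so a proof that optimal learning is incomplete usually has to rely on estimates.

Rothschild (1974) showed that a seller with finitely many prices may settle on the wrong one. McLennan (1984) obtained incomplete learning with a continuum of prices. Later work includes general theories of optimal experimentation [Easley and Kiefer (1988), Aghion et al. (1991)], a continuous time model [Keller and Rady (1999)], an analysis of myopic pricing [Harrison, Keskin and Zeevi (2012)], and a model with multidimensional actions [Loertscher and McLennan (2012)]. The only proof known to me of McLennan's theorem, with its explicit hypotheses, is the original one. This note gives a simpler proof.

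In the model two demand curves cross, so the price at which they cross reveals nothing. At one belief, the critical prior, this price maximizes current expected profit. Optimal prices are assumed to lie in an interval on which both purchase probabilities are strictly between 0 and 1. The theorem gives a condition on the parameters under which the uninformative price is optimal at the critical prior. Under a second condition, no observation carries the belief from one side of the critical prior to the other.

McLennan surrounds the critical prior with a shrinking sequence of intervals. By a joint induction he bounds the movement of the posterior and the oscillation of the value function on each of them. This requires two coupled recursions, the convexity of the value function, and a separate estimate for beliefs far from the critical prior.

None of these is needed below. The value function is compared with one parabola, and the functional equation is applied once. The resulting inequality shows first that the parabola lies above the value function, and then that the optimal price is close to the myopic price. Both assertions of the theorem follow.

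Several ingredients are borrowed. The one-period estimates, which are proved again here, and the comparison of optimal and myopic prices are McLennan's. The coefficient of the parabola is suggested by a ratio that his recursions hold constant. Bounding a value function by means of monotonicity and discounting is a standard device [see Blackwell (1965)]. The idea that a small experiment has no first-order value goes back to Radner and Stiglitz (1984). Kaji, Kandori and Yamamoto (2026) weigh second-order costs against second-order benefits of experimentation in a Gaussian model.

Since the proof makes no use of the geometry of the space of beliefs, it also applies, under the same hypotheses, to any finite number of mixtures of the two demand curves. This is recorded in a proposition.

## 2. The model and the results

In each period the seller quotes a price $y\ge0$ and sells either one unit, at no cost, or nothing. The probability of a sale is given by one of the functions

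$$D_i(y)=\max\{0,\min\{1,\,b-m_i(y-a)\}\},\qquad i=1,2,$$

where $a>0$, $0<b<1$ and $0<m_1<b/a<m_2$. A seller who assigns probability $p$ to $D_1$ has sale probability and expected profit

$$\mathrm P(p,y)=pD_1(y)+(1-p)D_2(y),\qquad \pi(p,y)=y\,\mathrm P(p,y).$$

In particular $\pi(p,a)=ab$ for every $p$. His posteriors after a sale and after no sale are

$$q(S,p,y)=\frac{pD_1(y)}{\mathrm P(p,y)},\qquad q(N,p,y)=\frac{p(1-D_1(y))}{1-\mathrm P(p,y)},$$

whenever the denominators are positive.

Let $\delta\in(0,1)$ be the discount factor, and let $V(p)$ be the supremum of expected discounted profits from the prior $p$. Nothing is sold at prices above $a+b/m_1$, so $V$ is bounded. Fix any optimal strategy $x$. At $y=x(p)$ it satisfies

$$V(p)=\pi(p,y)+\delta\big[\mathrm P(p,y)V(q(S,p,y))+(1-\mathrm P(p,y))V(q(N,p,y))\big].\tag{1}$$

The mean slope, the myopic price and the critical prior are

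$$l(p)=pm_1+(1-p)m_2,\qquad z(p)=\frac12\Big(a+\frac b{l(p)}\Big),\qquad p^*=\frac{m_2-b/a}{m_2-m_1},$$

so that $l(p^*)=b/a$ and $z(p^*)=a$.

McLennan states his theorem under the following standing hypothesis, which is also maintained here.

**Assumption.** *A number $c>0$ is given such that $D_i(a-c),D_i(a+c)\in(0,1)$ for $i=1,2$, and $x(p),z(p)\in[a-c,a+c]$ for all $p\in[0,1]$.*

The Lemma collects the one-period estimates. They come from completing a square and from Bayes' rule, and the calculation is in the appendix.

**Lemma.** *Let*

$$F=\frac{a^2(m_2-m_1)^2}{4m_1},\qquad H=\frac{a(m_2-m_1)}{2m_1},\qquad J=\frac{m_2-m_1}{4\min\{b-m_2c,\,1-b-m_2c\}}.$$

*These numbers are positive, and for $p\in[0,1]$, $y\in[a-c,a+c]$ and $E\in\{S,N\}$,*

(i) $\ \pi(p,y)\le\pi(p,z(p))-m_1(y-z(p))^2$;

(ii) $\ \pi(p,z(p))-ab\le F(p-p^*)^2$;

(iii) $\ |z(p)-a|\le H|p-p^*|$;

(iv) $\ |q(E,p,y)-p|\le J|y-a|$.

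McLennan's theorem is the case $K=\max\{F,G\}$ of the next statement. His additional constant $G$ plays no role here.

**Theorem.** *Let the Assumption hold, let $K\ge F$, and let $s>0$ satisfy*

$$s=\frac1{1+HJ}\,(Ks^2+\delta)^{-1/2}\Big(s-J\Big(\frac{2\delta}{m_1}\Big)^{1/2}\Big).\tag{2}$$

*Then $x(p^*)=a$. If in addition*

$$HJ<1\qquad\text{and}\qquad\frac2{1-HJ}\,J\Big(\frac{2\delta}{m_1}\Big)^{1/2}\le s,\tag{3}$$

*then $|q(E,p,x(p))-p|\le|p-p^*|$ for every $p\in[0,1]$ and $E\in\{S,N\}$.*

*Proof.* Put

$$t=\frac Js\Big(\frac{2\delta}{m_1}\Big)^{1/2},\qquad\gamma=(Ks^2+\delta)^{-1/2}.$$

Eq. (2) says that $(1-t)\gamma=1+HJ$, so $0<t<1<\gamma$. Condition (3) gives $1+HJ\le2(1-t)$, that is, $\gamma\le2$. In view of (iv), both assertions will therefore follow from

$$J|x(p)-a|\le(\gamma-1)|p-p^*|\qquad\text{for all }p.\tag{4}$$

Let $U(p)=V(p)-ab/(1-\delta)$ be the gain over quoting $a$ forever, and let

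$$\mu=\sup_{p\in[0,1]}\big\{U(p)-(p-p^*)^2/s^2\big\},$$

which is finite. Fix $p$ and write

$$r=|p-p^*|,\qquad e=|x(p)-z(p)|,\qquad g=\pi(p,z(p))-ab.$$

By (iii),

$$J|x(p)-a|\le HJr+Je.\tag{5}$$

Hence, by (iv), either posterior $q=q(E,p,x(p))$ satisfies

$$|q-p^*|\le(1+HJ)r+Je=(1-t)\cdot\gamma r+t\cdot\frac{Je}{t}.$$

A weighted average of two numbers is at most the larger one, so

$$(q-p^*)^2\le\gamma^2r^2+\frac{J^2e^2}{t^2}=\gamma^2r^2+\frac{m_1s^2e^2}{2\delta}.$$

The definition of $\mu$ now gives $\delta U(q)\le\tfrac12m_1e^2+\delta\gamma^2r^2/s^2+\delta\mu$, while (i) gives $\pi(p,x(p))-ab\le g-m_1e^2$. Subtracting $ab/(1-\delta)$ from both sides of (1) and inserting these bounds yields the second inequality in

$$g\ \le\ U(p)\ \le\ g-\tfrac12m_1e^2+\frac{\delta\gamma^2r^2}{s^2}+\delta\mu.\tag{6}$$

The first holds because the seller can quote $z(p)$ once and $a$ ever after.

Now use (6) twice. Since $g\le Fr^2$ by (ii), and $Fs^2+\delta\gamma^2\le\gamma^2(Ks^2+\delta)=1$, its second inequality gives $U(p)-r^2/s^2\le\delta\mu$. As $p$ was arbitrary, $\mu\le\delta\mu$, and so $\mu\le0$.

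Comparing the two ends of (6) then gives $\tfrac12m_1e^2\le\delta\gamma^2r^2/s^2$, which is the same as $Je\le t\gamma r$. By (5),

$$J|x(p)-a|\le(HJ+t\gamma)r=(\gamma-1)r.$$

This is (4), and the Theorem is proved. ∎

McLennan's Proposition describes three families of parameter values for which (2) and (3) hold. It is not used above, and it applies unchanged because the hypotheses are the same.

The argument also allows more than two demand curves. Suppose the true curve is $\theta D_1+(1-\theta)D_2$, where $\theta$ is an unknown element of a finite subset of $[0,1]$. A belief is now a distribution $\nu$ of $\theta$, and $V$ and $x$ are functions of $\nu$. Write $p(\nu)$ for the mean of $\nu$.

**Proposition.** *In this model let the Assumption hold, with $x(\nu)\in[a-c,a+c]$ for every $\nu$, and let $K\ge F$ and $s>0$ satisfy (2). Then $x(\nu)=a$ whenever $p(\nu)=p^*$. If (3) also holds, then for every $\nu$ each posterior $\nu'$ generated by the price $x(\nu)$ satisfies $|p(\nu')-p(\nu)|\le|p(\nu)-p^*|$.*

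*Proof.* Let $\nu$ have mean $p$ and variance $v$. The sale probability and the expected profit are still $\mathrm P(p,y)$ and $\pi(p,y)$, so (i)–(iii) are unaffected. By Bayes' rule, the change in the mean is given by eq. (7) of the appendix with $v$ in place of $p(1-p)$. Since $v\le\frac14$, (iv) holds with $q=p(\nu')$. The proof of the Theorem now applies line by line, with $\mu=\sup_\nu\{U(\nu)-(p(\nu)-p^*)^2/s^2\}$. ∎

Returning to two curves, suppose that all the hypotheses of the Theorem hold. A seller whose prior lies in $(0,p^*)$ then has all his posteriors in $[0,p^*]$, whatever he observes. If $D_1$ is the true curve he never learns it, although he behaves optimally. The same is true of $D_2$ for priors in $(p^*,1)$. McLennan (1984) goes on to derive the probabilities of the possible limiting beliefs from the conclusions of the Theorem.

## Appendix: Proof of the Lemma

Write $\Delta=m_2-m_1$, $u=y-a$ and $w=z(p)-a$. By the Assumption, for $|u|\le c$ one has $D_i(y)=b-m_iu$, and both $\mathrm P(p,y)$ and $1-\mathrm P(p,y)$ are at least $\min\{b-m_2c,\,1-b-m_2c\}>0$. In particular $F$, $H$ and $J$ are positive.

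(i)–(iii) Since $b=a\,l(p^*)$,

$$w=\frac{b-a\,l(p)}{2l(p)}=\frac{a\Delta(p-p^*)}{2l(p)},$$

and

$$\pi(p,y)=(a+u)(b-l(p)u)=ab+l(p)w^2-l(p)(u-w)^2.$$

The Assumption allows $y=z(p)$ here, which gives

$$\pi(p,z(p))-ab=l(p)w^2=\frac{a^2\Delta^2(p-p^*)^2}{4l(p)}.$$

All three inequalities now follow from $l(p)\ge m_1$.

(iv) Since $D_1(y)-D_2(y)=\Delta u$,

$$q(S,p,y)-p=\frac{p(1-p)\Delta u}{\mathrm P(p,y)},\qquad q(N,p,y)-p=-\frac{p(1-p)\Delta u}{1-\mathrm P(p,y)}.\tag{7}$$

The result follows from $p(1-p)\le\frac14$ and the lower bound on the denominators. ∎
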